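# Service Scheduling for Age-upon-Decisions Deadlines in FCFS M/G/1 Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a monitor that makes decisions from status updates. The updates form a Poisson process of rate $\lambda$ and pass through a first-come-first-served (FCFS) queue with i.i.d. service times of mean $1/\mu$, where $\rho=\lambda/\mu<1$. The decision epochs are independent of the queue and have a positive finite rate. Bao *et al.* ranked three service laws by their average age upon decisions (AuD). We minimize, over all service laws of mean $1/\mu$, the fraction of decisions whose AuD exceeds a deadline $d$. We prove that 1) deterministic service is optimal if and only if $d\ge\xi(\rho)/\lambda$, for an explicit threshold $\ln 2<\xi(\rho)<2.62$, and it minimizes every AuD quantile of level at least $0.55$; 2) for shorter deadlines the infimum, which we determine exactly, is not attained and is approached by a shorter constant service time mixed with rare long ones; 3) if two service laws are comparable in convex order and the less variable one is bounded by $B$, then that law has no larger violation probability at every $d\ge B+2/\mu+2/(e\lambda)$. These results are the same for Poisson, periodic and all other decision processes of the stated kind.

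## I. Introduction

Many Internet of Things (IoT) devices act on measurements taken elsewhere. A vehicle chooses a route from reported positions, and a controller sets a valve from a reported pressure. Such actions can be no better than the data behind them, and data lose value as they age.

The age of information (AoI) is the time since the newest delivered update was generated [2]. A monitor often needs fresh data only at the moments when it acts. The age upon decisions (AuD) therefore records the age at those moments alone [3].

### A. Motivation

Bao, Dong, Chen, Fan and Letaief [1] asked which service process keeps the AuD small. For Poisson arrivals and Poisson decisions they computed the average AuD. Their Theorem 2 states that, at equal means, deterministic service is better than uniform service, which is better than exponential service.

An average does not tell us how often a decision rests on data that are too old. For this we need the probability that the AuD exceeds a deadline, and here deterministic service is not always best. It violates every deadline shorter than $1/\mu$, whereas exponential service sometimes meets such a deadline. Thus we ask which service law minimizes the violation probability, and for which deadlines the ranking of [1] survives. The objective is nonlinear in the service law, since that law determines both the backlog an update finds and the time the update itself needs.

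### B. Main Contributions

We assume Poisson arrivals, i.i.d. service times, load $\rho<1$, and decision epochs that are independent of the queue and have a positive finite rate.

- For every load and every deadline, we find the infimum of the violation probability over all service laws with the given mean (Theorem 3). Deterministic service attains it exactly when $d\ge\xi(\rho)/\lambda$, and is then the only minimizer. Otherwise there is no minimizer, and we give a two-point minimizing sequence.
- We identify the AuD quantiles that deterministic service minimizes. They include all levels from $0.55$ upward, at every load (Corollary 2).
- We extend the ranking of [1] from averages to tail probabilities, and from three laws to all convex-ordered pairs whose less variable member is bounded (Theorem 2). The comparison holds beyond an explicit deadline, and boundedness cannot be dropped.

All three results rest on a shape property of the derivative of the violation probability with respect to the service law (Lemma 1).

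### C. Organization

Section II describes the model. Section III gives the AuD distribution and compares service laws. Section IV solves the minimization problem, and Section V concludes. The proofs are in the Appendix.

### D. Related Works

AuD was introduced in [3]. Arrival processes were optimized in [4], and service and decision processes were compared in [1] and, for bufferless systems, in [5]. The stationary AoI distribution of the FCFS M/G/1 queue is due to Inoue *et al.* [6]. Later work gives stochastic bounds under background traffic [7] and convexity of the mean AoI in the update rate [8]. Age violation probabilities are optimized over the update rate, for a fixed service law, in [9], [10].

Apart from [1], the closest work is that of Talak, Karaman and Modiano [11], who optimize mean age metrics over the service law. They show that deterministic service minimizes the mean peak age of the FCFS M/G/1 queue, and they leave its average age unresolved. We know of no earlier solution for the violation probability.

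Several of our tools are borrowed. The comparison of M/G/1 waiting times under convex order is classical [12], and Whitt [13] showed that deterministic service need not minimize all increasing functions of the waiting time under other renewal arrivals. First-order conditions on distributions were applied to extremal queues by Chen and Whitt [14]. Rare long service times are a familiar device in that subject; see [15]. The exit identity behind Lemma 1 belongs to the theory of scale functions [17], [18].

## II. System Model

Updates are generated by a Poisson process of rate $\lambda$ and join an FCFS single-server queue with an unlimited buffer. The queue is empty at time $0$. Service times are i.i.d. copies of a random variable $S\ge0$ with law $F$ and mean $1/\mu$, independent of the arrivals. We assume $0<\rho=\lambda/\mu<1$.

Decisions are made at epochs $0\le\tau_1\le\tau_2\le\cdots$. These are independent of the arrivals and service times, and $\tau_j/j\to1/\nu$ almost surely for some $\nu\in(0,\infty)$. Following [1], we call this an *M/G/1/G update-and-decide system*. It includes the M/G/1/M and M/G/1/D systems studied there.

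**From now on, time is measured in units of $1/\lambda$.** The arrival rate is then $1$, the mean service time is $\rho$, and a deadline $d$ becomes $x=\lambda d$.

**Definition 1.** Let $\Delta(t)$ be $t$ minus the generation time of the newest update delivered by time $t$, with $\Delta(t)=t$ before the first delivery. The *AuD* of decision $j$ is $\Delta(\tau_j)$. The *violation probability* at deadline $x>0$ is the limit in probability

$$p_F(x)=\lim_{n\to\infty}\frac1n\sum_{j=1}^n \mathbf 1\{\Delta(\tau_j)>x\}. \tag{1}$$

For any law $F$ on $[0,\infty)$ with mean $m<1$, let $V$ be the stationary workload of the queue with arrival rate $1$ and service law $F$. Put

$$W_F(y)=\frac{\Pr\{V\le y\}}{1-m},\qquad c(y)=(1-e^{-y})^+ .$$

Both functions vanish for $y<0$. Define

$$G_F(x)=\int c(x-s)\,W_F(x-s)\,F(ds). \tag{2}$$

We write $S_1\le_{\rm cx}S_2$ if $\mathbb E\,h(S_1)\le\mathbb E\,h(S_2)$ for all convex $h$. This implies equal means.

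## III. AuD With General Decisions

### A. Distribution of AuD in M/G/1/G Systems

We first show that the decision process has no effect on the AuD distribution.

**Theorem 1.** *Let $\Delta=S+\max(V,X)$, where $S$, $V$ and $X$ are independent and $X$ is exponential with mean $1$. If $f\ge0$ is nondecreasing and left-continuous and $\mathbb E f(\Delta)<\infty$, then*

$$\frac1n\sum_{j=1}^n f(\Delta(\tau_j))\to\mathbb E f(\Delta)\quad\text{in }L^1 .$$

*In particular,*

$$p_F(x)=1-(1-\rho)\,G_F(x). \tag{3}$$

*Proof.* See Appendix A. ∎

The law of $\Delta$ is the AoI law found in [6]. The proof uses the tagged-update argument of [10], and the statement is an instance of independent sampling [16]. We include it to cover our whole class of decision processes.

If $\mathbb E S^2<\infty$, taking $f(y)=y$ gives the average AuD

$$\mathbb E\Delta=\rho+\mathbb E\big[V+e^{-V}\big]=\rho+\frac{\mathbb E S^2}{2(1-\rho)}+\frac{1-\rho}{\mathbb E e^{-S}}. \tag{4}$$

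This is [1, Theorem 1], now valid for general decisions. The larger average reported for periodic decisions in [1, Proposition 2] was obtained from an approximation. The exact difference is zero.

### B. M/G/1/G Systems under Different Service Laws

For convex penalties, the comparison of service laws follows from the classical ordering of workloads [12]. We record it as background.

**Proposition 1.** *If $S_1\le_{\rm cx}S_2$, then $\mathbb E f(\Delta_1)\le\mathbb E f(\Delta_2)$ for every nondecreasing convex $f$. If the two laws differ and $\mathbb E S_1^2<\infty$, then $\mathbb E\Delta_1<\mathbb E\Delta_2$.*

*Proof.* See Appendix B. ∎

A deadline penalty is not convex, so it needs a different argument. The next lemma describes how $G_F(x)$ responds when probability mass is moved to a service time $s$.

**Lemma 1.** *Fix $x>0$. For every law $F$ with mean $m<1$ there are a continuous function $L_F$ on $[0,\infty)$ and a point $s_F\in[0,x)$ with the following properties.*

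1. *If $\tilde F$ also has mean below $1$ and $F_t=(1-t)F+t\tilde F$, then*
$$\frac{d}{dt}G_{F_t}(x)=\int L_{F_t}\,d(\tilde F-F),\qquad 0\le t\le1. \tag{5}$$
2. *$L_F$ is strictly increasing and strictly concave on $[0,s_F]$, strictly decreasing on $[s_F,x]$, and zero on $[x,\infty)$.*
3. *$s_F\ge x-2m-2/e$.*

*Proof.* We write the derivative of $L_F$ in terms of exit probabilities of the workload, which are monotone in the level. See Appendix C. ∎

**Theorem 2.** *Let $S_1$ have law $F_1$ and mean $\rho$.*

1. *Suppose that $S_1\le B$ almost surely, and that $S_2\ge_{\rm cx}S_1$ has law $F_2$. Then*
$$p_{F_1}(x)\le p_{F_2}(x)\qquad\text{for all }x\ge B+2\rho+2/e .$$
2. *If $x>0$ and $\Pr\{S_1\ge x\}>0$, then some $S_2\ge_{\rm cx}S_1$ has $p_{F_2}(x)<p_{F_1}(x)$.*

*Proof.* See Appendix D. ∎

The law $F_2$ may be unbounded. Part 2 shows that a comparison with all more variable laws cannot hold at any deadline below the essential supremum of $S_1$.

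The constant $\rho$, the uniform law on $[0,2\rho]$ and the exponential law of mean $\rho$ increase in convex order. Indeed, their values of $\mathbb E(S-u)^+$ for $u\ge 0$ satisfy

$$(\rho-u)^+\le\rho\big((1-u/(2\rho))^+\big)^2\le\rho e^{-u/\rho}.$$

Proposition 1 therefore contains [1, Theorem 2], and Theorem 2 gives its counterpart for deadlines.

**Corollary 1.** *For $x\ge4\rho+2/e$,*

$$p^{\rm M/D/1/G}(x)\le p^{\rm M/U/1/G}(x)\le p^{\rm M/M/1/G}(x).$$

## IV. Deadline-Optimal Service

### A. The Threshold Deadline

Let $W_s$ denote $W_F$ for the constant service time $s\in[0,1)$, and put

$$g(s,x)=c(x-s)\,W_s(x-s).$$

We have $W_0(y)=1$ for $y\ge0$. For $s>0$, Erlang's formula gives

$$W_s(y)=\sum_{0\le k\le y/s}\frac{(ks-y)^k}{k!}\,e^{y-ks}. \tag{6}$$

Let $s_1\in(0.30,0.31)$ be the zero in $(0,1)$ of $(2+s)(1-e^{-2s})+s-e^s$.

**Proposition 2.** *For each $s\in(0,1)$, the equation $\partial_s g(s,x)=0$ has exactly one solution $x=\xi(s)$ in $(2s,\infty)$. It has the following properties.*

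1. *$\xi$ is continuous and strictly increasing, $\xi(0+)=\ln2$, and $\xi<2.62$.*
2. *For $s<x$ and $s\ne x/2$, the derivative $\partial_s g(s,x)$ has the sign of $x-\xi(s)$.*
3. *For $s<s_1$, $\;s+\ln(2-s)\le\xi(s)\le s+\ln2$.*
4. *For $s\ge s_1$, $\;\xi(s)=2s+z$, where $z\in(0,s]$ is the unique positive root of*
$$(2+z)(1-e^{-s-z})+z=e^s. \tag{7}$$

*Proof.* See Appendix E. ∎

### B. Minimum Violation Probability

We can now state the main result.

**Theorem 3.** *Let $0<\rho<1$ and $x>0$, and put*

$$\sigma=\begin{cases}0,& x\le\ln2,\\ \xi^{-1}(x),&\ln2<x<\xi(\rho),\\ \rho,& x\ge\xi(\rho).\end{cases}$$

*Then, over all service laws $F$ on $[0,\infty)$ with mean $\rho$,*

$$\inf_F\,p_F(x)=1-(1-\rho)\,g(\sigma,x). \tag{8}$$

1. *If $x\ge\xi(\rho)$, deterministic service is the unique minimizer.*
2. *If $x<\xi(\rho)$, no law attains the infimum. It is approached, as $\varepsilon\downarrow0$, by*
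$$S_\varepsilon=\begin{cases}\sigma&\text{with probability }1-\varepsilon,\\ \sigma+(\rho-\sigma)/\varepsilon&\text{with probability }\varepsilon.\end{cases} \tag{9}$$

*Proof.* We truncate the service time at $x$ and use Lemma 1 to show that an optimal truncated law is a point mass. Proposition 2 then locates that point. See Appendix F. ∎

The value $(1-\rho)g(\sigma,x)$ equals $(1-\rho)/(1-\sigma)$ times the probability of meeting the deadline in an M/D/1 system of load $\sigma$. Thus, under a tight deadline, it pays to serve almost all updates quickly and to place the remaining load in rare long interruptions. By (4), the average AuD under (9) tends to infinity. Above the threshold there is no such conflict, since deterministic service minimizes both the average and the violation probability.

### C. Quantiles of AuD

For $\alpha\in(0,1)$, the $\alpha$-quantile of the AuD is the least $x$ with $p_F(x)\le1-\alpha$. Put

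$$\alpha^*(\rho)=(1-\rho)\,g(\rho,\xi(\rho)).$$

**Corollary 2.** *Deterministic service minimizes the $\alpha$-quantile of the AuD among all service laws of mean $\rho$ if and only if $\alpha\ge\alpha^*(\rho)$. Moreover, $\alpha^*(\rho)<0.55$ for every $\rho\in(0,1)$.*

*Proof.* See Appendix G. ∎

### D. Numerical Results

The following values are rounded evaluations of the formulas above and are not used in the proofs. Table I lists the thresholds. At $\rho=0.5$ we have $\alpha^*>1/2$, so deterministic service does not minimize the median there.

**Table I.** Threshold deadline and threshold quantile level.

| $\rho$ | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|
| $\xi(\rho)$ | 1.113 | 1.332 | 1.562 | 1.805 | 2.061 | 2.332 |
| $\alpha^*(\rho)$ | 0.493 | 0.518 | 0.518 | 0.484 | 0.401 | 0.250 |

Table II takes $\rho=0.5$, where exponential service gives $p(x)=3e^{-x}-(2+x)e^{-2x}$. At $x=0.6$ the ranking of [1] is reversed. At $x=1$ deterministic service beats exponential service but is still not optimal.

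**Table II.** Violation probabilities for $\rho=0.5$.

| $x$ | 0.6 | 1 | 2 | 3 |
|---|---|---|---|---|
| Exponential | 0.863 | 0.698 | 0.333 | 0.137 |
| Deterministic | 0.947 | 0.676 | 0.235 | 0.083 |
| Infimum (8) | 0.774 | 0.639 | 0.235 | 0.083 |

## V. Conclusion

We determined the least AuD violation probability of a stable FCFS M/G/1 system over all service laws with a given mean. For decision processes that are independent of the queue and have a positive finite rate, we found that

- deterministic service is optimal exactly for deadlines of at least $\xi(\rho)/\lambda$, a threshold that is always below $2.62$ mean inter-arrival times;
- for shorter deadlines, the infimum is approached by a shorter constant service time with rare long interruptions;
- the ranking of deterministic, uniform and exponential service holds at every deadline of at least $4/\mu+2/(e\lambda)$.

The margin $2\rho+2/e$ in Theorem 2 is not claimed to be sharp. Our proofs do not cover non-Poisson arrivals or dependent service times.

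## Appendix

Let $A(t)$ be the total work arriving in $(0,t]$, and let $\bar F(u)=\Pr\{S>u\}$. We use two standard facts about the M/G/1 queue with mean service time $m<1$ [19]. First, the workload $V(t)$ of an initially empty queue has the law of $\sup_{u\le t}(A(u)-u)$, and $V$ has the law of $\sup_{u\ge0}(A(u)-u)$. Second, the Pollaczek–Khinchine formula states that

$$W_F=\sum_{n\ge0}\mathbf 1_{[0,\infty)}*\bar F^{*n},\qquad \int_0^\infty e^{-\theta y}W_F(y)\,dy=\frac1{\theta-1+\mathbb E e^{-\theta S}} . \tag{10}$$

Here $*$ denotes convolution, and $\bar F$ is taken to be zero on the negative axis.

### A. Proof of Theorem 1

Fix $x\ge0$ and put $I_t=\mathbf 1\{\Delta(t)>x\}$. For $t\le x$ we have $I_t=0$. For $t>x$, the FCFS rule shows that $I_t=0$ exactly when the first update generated from time $t-x$ onward is delivered by time $t$.

This update arrives at $t-x+X$ and departs at $t-x+\max(V(t-x),X)+S$. The variables $X$, $S$ and $V(t-x)$ are independent. Hence

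$$\mathbb E I_t\uparrow\Pr\{\Delta>x\}\quad\text{as }t\to\infty. \tag{11}$$

Next let $u>x$. Start a second queue empty at time $t$ and give it the same later input. Its indicator $I'_{t+u}$ is independent of $I_t$. The two workloads agree from the first time after $t$ at which the original queue is empty. So $I'_{t+u}=I_{t+u}$ unless the original queue is busy throughout $[t,t+u-x]$. Since $V(t)$ is stochastically smaller than $V$,

$$|\operatorname{Cov}(I_t,I_{t+u})|\le\Pr\{V+A(u-x)>u-x\},$$

with $V$ independent of $A$. The right side does not depend on $t$, and it tends to zero as $u\to\infty$ because $\rho<1$.

Condition on the decision epochs. Since $\tau_j/j\to1/\nu$, for each fixed $T$ only $o(n^2)$ pairs $i,j\le n$ satisfy $|\tau_i-\tau_j|\le T$. The conditional variance of $v_n(x)=n^{-1}\sum_{j\le n}I_{\tau_j}$ therefore tends to zero. With (11) and boundedness, this gives $v_n(x)\to\Pr\{\Delta>x\}$ in $L^1$.

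Finally, write $f(y)=f(0)+\int_{[0,\infty)}\mathbf 1\{y>x\}\,df(x)$. By (11),

$$\mathbb E\,|v_n(x)-\Pr\{\Delta>x\}|\le2\Pr\{\Delta>x\},$$

and the right side is $df$-integrable. Dominated convergence proves the first claim. Equation (3) follows from $\Pr\{\max(V,X)\le y\}=(1-\rho)W_F(y)c(y)$. ∎

### B. Proof of Proposition 1

By (10), $V$ is a sum of $N$ i.i.d. variables with tail $\mathbb E(S-u)^+/\rho$, where $N$ is independent of them and $\Pr\{N=n\}=(1-\rho)\rho^n$. Convex order increases this tail, so $V_1$ is stochastically smaller than $V_2$. The function $f(s+\max(v,w))$ is nondecreasing in $v$ and convex in $s$. Replacing first $V_1$ by $V_2$, and then $S_1$ by $S_2$, proves the inequality.

If the service laws differ, then $V_1$ and $V_2$ have different laws by (10). Since $v+e^{-v}$ is strictly increasing on $[0,\infty)$, the first expression in (4) gives strictness. ∎

### C. Proof of Lemma 1

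Write $W=W_F$. It is nondecreasing, with $W(0)=1$ and $W(\infty)=1/(1-m)$. By (10), it satisfies $W=1+\bar F*W$ on $[0,\infty)$. Hence it is locally Lipschitz there, with right derivative

$$W'(y)=W(y)-\int W(y-u)\,F(du). \tag{12}$$

**Step 1: exit probabilities.** For $u,y\ge0$ put $r_u(y)=W(y-u)/W(y)$. We claim that

$$r_u(y)\text{ is nondecreasing in }y,\qquad r_u(y)\ge(1-u/y)^+\ \text{ for }y>0. \tag{13}$$

For $u>y$ we have $r_u(y)=0$, so let $u\le y$. The process $Z(t)=u+A(t)-t$ has no downward jumps and drifts to $-\infty$, so it hits $0$. The strong Markov property at that time gives

$$\Pr\{V\le y-u\}=\Pr\{Z\text{ hits }0\text{ before exceeding }y\}\,\Pr\{V\le y\}.$$

Thus $r_u(y)$ is the probability of hitting $0$ before exceeding $y$, which is nondecreasing in $y$. The process $Z$ stopped at $0$ is a nonnegative supermartingale, so it exceeds $y$ with probability at most $u/y$. This proves (13).

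**Step 2: differentiation in the law.** Subtracting the transforms in (10) gives

$$W_{\tilde F}-W_F=-W_F*W_{\tilde F}*(\tilde F-F). \tag{14}$$

Both sides are continuous, so this holds pointwise. Apply (14) to $F_t$ and $F_{t'}$. The functions $W_{F_t}$ are uniformly bounded, so $W_{F_{t'}}\to W_{F_t}$ uniformly on $[0,x]$ as $t'\to t$. A second use of (14) gives

$$\frac{d}{dt}W_{F_t}=-W_{F_t}*W_{F_t}*(\tilde F-F),$$

again uniformly on $[0,x]$. Differentiating (2) now yields (5), with $L_F(s)=\ell(x-s)$ and

$$\ell(y)=c(y)W(y)-\int c(x-u)\,(W*W)(y-u)\,F(du).$$

The function $\ell$ is locally Lipschitz and vanishes for $y\le0$.

**Step 3: the shape of $\ell$.** Let $dW$ be the Stieltjes measure of $W$, including its unit atom at $0$. The right derivative of $W*W$ is

$$J(y)=\int W(y-v)\,dW(v).$$

Using (12) and $c'+c=1$ on $[0,\infty)$, we find that $\ell$ has right derivative

$$\ell'(y)=W(y)\,[1-q(y)],\qquad y\ge0, \tag{15}$$

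where

$$q(y)=c(y)\int r_u(y)\,F(du)+\iint c(x-u)\,r_{u+v}(y)\,dW(v)\,F(du). \tag{16}$$

The function $q$ is right-continuous, and it is nondecreasing by (13). Also $q(0)=c(x)F(\{0\})<1$.

If $q(y)>0$, then $\int r_u(y)F(du)>0$, because $r_{u+v}\le r_u$. Since $c$ is strictly increasing on $[0,\infty)$, $q$ is strictly increasing from any such $y$ onward.

Let $y_F$ be the least $y\in[0,x]$ with $q(y)\ge1$, and set $y_F=x$ if there is none. Then $y_F>0$. By (15), $\ell'>0$ on $[0,y_F)$. On $(y_F,x]$ we have $\ell'=-W\cdot(q-1)$, which is negative and strictly decreasing because $W$ is positive and nondecreasing. Part 2 follows with $s_F=x-y_F$.

**Step 4: the location of $s_F$.** Put $y_0=2m+2/e$. Part 3 is trivial if $x<y_0$, so assume $x\ge y_0$. Let $T=(y_0-S)^+$, so that $c(y_0)\ge c(T)$ and $c(x-S)\ge c(T)$. Keep only the atom of $dW$ in (16). Using (13) and $te^{-t}\le1/e$, we obtain

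$$q(y_0)\ge\frac2{y_0}\,\mathbb E\big[T(1-e^{-T})\big]\ge\frac{2}{y_0}\Big(y_0-m-\frac1e\Big)=1 .$$

Thus $y_F\le y_0$, which proves part 3. ∎

### D. Proof of Theorem 2

*Part 1.* Let $F$ be any mixture of $F_1$ and $F_2$. Its mean is $\rho$, so Lemma 1 gives $s_F\ge B$. Put $\tilde L(s)=L_F(\min(s,s_F))$. By Lemma 1, $\tilde L$ is concave on $[0,\infty)$, is at least $L_F$, and equals $L_F$ on $[0,B]$. Hence

$$\mathbb E L_F(S_2)\le\mathbb E\tilde L(S_2)\le\mathbb E\tilde L(S_1)=\mathbb E L_F(S_1).$$

By (5), $G_F(x)$ is nonincreasing along the segment from $F_1$ to $F_2$. Now apply (3).

*Part 2.* Put $a=s_{F_1}<x$, so that $L_{F_1}(a)>0$. Form $\tilde F$ by replacing each value $s\ge x$ of $S_1$ with $a$ or $2s-a$, each with probability $1/2$. This preserves conditional means, so $\tilde F$ dominates $F_1$ in convex order. Since $L_{F_1}$ vanishes on $[x,\infty)$,

$$\int L_{F_1}\,d(\tilde F-F_1)=\tfrac12\Pr\{S_1\ge x\}\,L_{F_1}(a)>0.$$

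By (5) and (3), the law $F_2=(1-t)F_1+t\tilde F$ has the required properties for small $t>0$. ∎

### E. Proof of Proposition 2

Throughout, $y=x-s$. The functions $r$ and $J$ of Appendix C are taken for the constant service time $s$.

**Step 1: existence of $\xi$ and the sign of $\partial_s g$.** Let $\phi_k(u)=u^ke^u/k!$ for $u\ge0$, and $\phi_k(u)=0$ for $u<0$. Its Laplace transform is $(\theta-1)^{-k-1}$. Expanding the transform in (10), and its square, in powers of $e^{-\theta s}$ gives

$$W_s(y)=\sum_{k\ge0}(-1)^k\phi_k(y-ks),\qquad (W_s*W_s)(y-s)=-\sum_{k\ge1}(-1)^kk\,\phi_k(y-ks).$$

The first formula is (6). These sums are locally finite, and they are continuously differentiable in $(s,y)$ for $y>s$. In that region,

$$\frac{\partial}{\partial s}W_s(x-s)=-\sum_{k\ge0}(-1)^k(k+1)\,\phi_k'(y-ks)=-W_s'(y)+J(y-s).$$

Together with (12), this yields

$$H(s,x):=\partial_s\ln g(s,x)=R_s(y)-\frac1{c(y)}, \tag{17}$$

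where

$$R_s(y)=\frac{W_s(y-s)+J(y-s)}{W_s(y)}=r_s(y)+\int r_{s+v}(y)\,dW_s(v).$$

By (13), $R_s$ is nondecreasing, with limit $1+1/(1-s)$. So $H$ is strictly increasing in $x$, and it is positive for large $x$.

For $y=s+z$ with $0<z\le s$, we have $W_s(z)=e^z$, $J(z)=(1+z)e^z$, and therefore

$$W_s(y)=e^z(e^s-z),\qquad R_s(y)=\frac{2+z}{e^s-z}. \tag{18}$$

As $z\downarrow0$, the product $c(y)R_s(y)$ tends to $2e^{-s}(1-e^{-s})\le1/2$. So $H$ is negative for $x$ near $2s$.

Hence $H(s,\cdot)$ has a unique zero $\xi(s)>2s$. This zero is continuous in $s$, since $H$ is jointly continuous and strictly increasing in $x$. For $s<x<2s$ we have $g=e^{x-s}-1$, which decreases in $s$. This proves part 2.

**Step 2: the range $s\ge s_1$.** By (18), $H(s,3s)$ has the sign of

$$\chi(s)=(2+s)(1-e^{-2s})+s-e^s.$$

We have $\chi''(s)=-e^s-4(1+s)e^{-2s}<0$. Also $\chi(0.30)<-0.01$, $\chi(0.31)>0.01$ and $\chi(1)>0.8$. So $\chi$ has a single zero $s_1$ in $(0,1)$, and $\xi(s)\le3s$ exactly when $s\ge s_1$.

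In that range, (17) and (18) give (7). Its left side is strictly increasing in $z\ge0$, which proves part 4. In terms of $y=\xi(s)-s$, equation (7) reads

$$K(s,y):=(2+y-s)(1-e^{-y})+y-s-e^s=0.$$

For $y\ge s$ we have $\partial_yK>0$ and $\partial_sK<0$. Thus $y$, and hence $\xi$, is strictly increasing on $[s_1,1)$. Since $K(1,1.62)>0.003$, we get $y<1.62$ and $\xi<2.62$.

**Step 3: bounds for $s<s_1$.** Here $s<1/3$, and the zero of $H$ satisfies $y>2s$. On $[0,1/3]$ we have $e^s-s\le1+0.6s^2$. At the zero of $H$, therefore,

$$1+\frac1{1-s}\ \ge\ R:=R_s(y)\ \ge\ \frac{2+s}{e^s-s}\ \ge\ 2+\frac s2 . \tag{19}$$

Since $e^{-y}=1-1/R$, it follows that $\ln(2-s)\le y\le\ln2$. This proves part 3 and shows that $\xi(0+)=\ln2$.

**Step 4: monotonicity for $s<s_1$.** We use Jensen's identity [20],

$$\sum_{k\ge0}\frac{(ks-y)^k}{k!}\,e^{y-ks}=\frac1{1-s},\qquad 0\le s<1,\quad y\in\mathbb R .$$

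Subtracting (6) shows that, for $x>3s$,

$$\psi(s,x):=1-(1-s)W_s(x-s)=\sum_{k\ge3}(1-s)\,\pi_k\big(((k+1)s-x)^+\big),$$

where $\pi_k(u)=u^ke^{-u}/k!$. Every term is twice continuously differentiable. Since $se^{1-s}<1$, the series and its first two derivatives converge locally uniformly.

Consider a term with $u=(k+1)s-x>0$, and put $w=k-u$. Its second derivative in $s$ is

$$\frac{(k+1)\pi_k(u)}{u^2}\Big[(k+1)(1-s)(w^2-k)-2uw\Big].$$

As $x>3s$ and $s<1/3$, we have $u<(k-2)/3$ and $w>2(k+1)/3$. It follows that $w>2u$ and $w^2\ge2k$. Moreover, $(k+1)(1-s)\ge8/3$. The bracket is thus at least $w(4w/3-2u)>0$.

So $\psi$ is convex in $s$, and $\ln(1-\psi)$ is concave in $s$. From $\ln g=-\ln(1-s)+\ln(1-\psi)+\ln c(x-s)$ we obtain

$$\partial_sH\le\frac1{(1-s)^2}-\frac{e^{-y}}{c(y)^2}.$$

At a zero of $H$, the last fraction equals $R(R-1)$. By (19),

$$R(R-1)\ge2+\tfrac32s>(1-s)^{-2}.$$

The final inequality holds at $s=0$ and $s=1/3$, and hence between them by convexity. Thus $\partial_sH<0$ at the zero, while $\partial_xH\ge e^{-y}/c(y)^2>0$ by (17).

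The implicit function theorem gives $\xi'>0$ on $(0,s_1)$. With Step 2 and continuity, this proves part 1. ∎

### F. Proof of Theorem 3

Let $\mathcal F$ be the set of laws on $[0,x]$ with mean at most $\rho$. It is convex and weakly compact.

**Step 1: truncation.** Let $F^x$ be the law of $\min(S,x)$. By (10), the values of $W_F$ on $[0,x]$ depend only on $\bar F$ on $[0,x)$. The integrand in (2) vanishes for $s\ge x$. Hence

$$G_F(x)=G_{F^x}(x), \tag{20}$$

and $F^x\in\mathcal F$ whenever $F$ has mean $\rho$.

**Step 2: continuity.** Let $F_n\to F$ weakly in $\mathcal F$. Then $W_F*(F_n-F)\to0$ boundedly and at all but countably many points. Since $W_{F_n}\le1/(1-\rho)$, (14) shows that $W_{F_n}\to W_F$ uniformly on $[0,x]$. The function $s\mapsto c(x-s)W_F(x-s)$ is continuous, so $G_{F_n}(x)\to G_F(x)$. In particular, $G_F(x)$ attains its maximum on $\mathcal F$.

**Step 3: every maximizer is a point mass.** Let $F$ be a maximizer, let $S$ have law $F$, and put $a=\mathbb E\min(S,s_F)$. Lemma 1 and Jensen's inequality give

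$$\mathbb E L_F(S)\le\mathbb E L_F(\min(S,s_F))\le L_F(a).$$

The point mass at $a$ belongs to $\mathcal F$. By maximality, the derivative (5) at $F$ in its direction is nonpositive, that is, $L_F(a)\le\mathbb E L_F(S)$. Both inequalities above are therefore equalities.

The first equality forces $S\le s_F$ almost surely, because $L_F$ is strictly decreasing on $[s_F,x]$. The second then forces $S$ to be constant, by strict concavity.

**Step 4: the optimal point.** For the point mass at $s$ we have $G_F(x)=g(s,x)$. This is continuous in $s$ by Step 2. By Proposition 2, it increases strictly while $\xi(s)<x$ and decreases strictly while $\xi(s)>x$. Its unique maximizer on $[0,\min(\rho,x)]$ is therefore $\sigma$, and $\sigma<x$.

By (20), every law $F$ with mean $\rho$ satisfies

$$G_F(x)\le g(\sigma,x),$$

with equality exactly when $\min(S,x)=\sigma$ almost surely. As $\sigma<x$, equality means that $S=\sigma$ almost surely. This is possible exactly when $\sigma=\rho$, that is, when $x\ge\xi(\rho)$.

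If $\sigma<\rho$, the laws (9) have mean $\rho$, and their truncations converge weakly to the point mass at $\sigma$. By (20) and Step 2, their values of $G$ converge to $g(\sigma,x)$. Equation (3) completes the proof. ∎

### G. Proof of Corollary 2

By (2) and (3), every $p_F$ is continuous. Under deterministic service it is strictly decreasing on $[\rho,\infty)$. Let $x_\alpha$ be the $\alpha$-quantile under deterministic service. Then $x_\alpha\ge\xi(\rho)$ exactly when $\alpha\ge\alpha^*(\rho)$.

If $x_\alpha\ge\xi(\rho)$, Theorem 3 gives $p_F(x_\alpha)>1-\alpha$ for every other law, so every other law has a larger quantile. If $x_\alpha<\xi(\rho)$, some law has $p_F(x_\alpha)<1-\alpha$. By continuity, that law has a smaller quantile.

It remains to bound $\alpha^*$. For $\rho<s_1$, Proposition 2 gives $\alpha^*\le c(\xi(\rho)-\rho)\le1/2$.

For $\rho\ge s_1$, let $z$ solve (7) with $s=\rho$. By (7) and (18),

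$$\alpha^*=\frac{(1-\rho)\,e^z(e^\rho-z)^2}{2+z}.$$

The arithmetic–geometric mean inequality gives

$$e^\rho+2.3e^{-0.3}e^{-\rho}\ge2\sqrt{2.3e^{-0.3}}>2.6.$$

So the left side of (7) at $z=0.3$ is less than $e^\rho$, and the root satisfies $z>0.3$.

For $0\le z\le\rho$, the expression for $\alpha^*$ has logarithmic derivative in $z$ equal to

$$\frac{1+z}{2+z}-\frac2{e^\rho-z}<\frac23-\frac2e<0.$$

Hence

$$\alpha^*\le\frac{e^{0.3}}{2.3}\,h(\rho),\qquad h(\rho)=(1-\rho)(e^\rho-0.3)^2.$$

The function $h$ is log-concave on $[0.3,1)$. At $\rho=\ln1.8<0.59$ its value is below $0.9275$, and its logarithmic derivative lies in $(-0.026,0)$. Thus $h\le0.9275\,e^{0.026\times0.29}<0.935$ on $[0.3,1)$. Since $e^{0.3}/2.3<0.587$, we conclude that $\alpha^*<0.55$. ∎
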